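# TowerGK: The Maximum Lifetime of Global Knowledge in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods are often guided by stale global models, and AdaGK-SGD (Ye et al. 2025) raises the question of how long such global knowledge stays useful. We answer it for methods that average one model per round, repeat the same smooth, rotation-equivariant local rule, and forget everything older than $M$ rounds. Local computation is unlimited.

Let $\kappa=L/\mu$ be the condition number, and let the workers' Hessians differ by at most $\delta$. When $\delta/\mu\le\kappa^{1/M}$, the optimal asymptotic number of rounds per digit of accuracy is $\Theta(\kappa^{1/M})$. The square-root barrier therefore falls exactly when global knowledge lives for three rounds. With $\Delta=1+\delta/\mu$, the gain saturates at $\Theta(\sqrt\Delta)$ rounds, and the lifetime needed to reach saturation is

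$$\Theta\Big(1+\frac{\log\kappa}{\log 2\Delta}+\log\big(1+\log\min\{\Delta,\kappa/\Delta\}\big)\Big).$$

The upper bounds are attained by TowerGK, a new method that rebuilds a tower of proximal anchors from past global models, with no additional communication. We also prove a global convergence bound for non-quadratic objectives and a rate of repulsion from strict saddle points.

## Introduction

Communication limits the speed of distributed machine learning. Local SGD (McMahan et al. 2017) reduces it by letting workers train alone between model averages. With heterogeneous data and fixed step sizes, however, it converges to the wrong point (Pathak and Wainwright 2020; Charles and Konečný 2021).

A common response is to guide the workers with information they already share. EASGD (Zhang, Choromanska, and LeCun 2015) and FedProx (Li et al. 2020) pull local iterates toward a global model. FedGKD (Yao et al. 2021) uses a buffer of past global models. AdaGK-SGD (Ye et al. 2025) subtracts the worker's own outdated contribution from the anchor and gives the result a time-to-live, set by a heuristic test.

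Guidance that expires has three attractions. *1) It needs no additional communication*, since past global models have already been received. *2) It needs no private state*, so a new worker can join from the last few checkpoints. *3) It leaves no permanent trace of a fault*, since every stored quantity is eventually discarded. This leads to our question: *how much communication can global knowledge of a given lifetime save, and at what lifetime does the saving stop?*

### More Related Works and the Novelty

**Optimization under Similarity.** DANE (Shamir, Srebro, and Zhang 2014) uses local computation to exploit similar Hessians. Accelerated methods need $O(\sqrt\Delta)$ rounds per digit (Kovalev et al. 2022; Jiang, Rodomanov, and Stich 2024), matching the lower bound of Arjevani and Shamir (2015). These methods exchange gradients as well as models. SCAFFOLD (Karimireddy et al. 2020) keeps persistent control variates. Recent analyses under similarity treat Local SGD (Patel et al. 2026) and SCAFFOLD (Tovmasyan et al. 2026). We instead optimize over all local rules of a given lifetime.

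**Stationary Methods with Finite Memory.** The closest work is that of Arjevani, Shalev-Shwartz, and Shamir (2016). They prove a $\kappa^{1/M}$ lower bound for stationary $M$-step linear iterations on one quadratic, *assuming* that the linear term of the objective enters with a scalar coefficient. They attain it using a spectral decomposition of the Hessian. We use their root-counting argument, and show that heterogeneity forces their assumption. Ryu (2020) studies which fixed-point splittings exist with limited memory.

Our $\sqrt\Delta$ bound adapts the gain-margin argument of robust control (Khargonekar and Tannenbaum 1985; Ugrinovskii, Petersen, and Shames 2023). TowerGK draws on accelerated proximal point iteration (Güler 1992) and on the extrapolated variables of third-order dynamics (Attouch, Chbani, and Riahi 2022). Its analysis uses the cancellation of first-order errors familiar from DANE. To our knowledge, the tower, the rigidity lemma and the lifetime law are new.

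### Contributions

Our contributions are threefold.

- **Methodologically**, we propose TowerGK. It converges to the exact minimizer using only model averaging and a short cache of global models.
- **Theoretically**, we prove matching lower and upper bounds on the lifetime needed for a given asymptotic rate. The doubly logarithmic term comes from workers whose Hessians have the same eigenvalues but slightly different eigenvectors.
- **Beyond local convergence**, we show that the order $\kappa^{1/M}$ holds from any starting point when $M$ is fixed and $\delta$ is small enough. We also show that strict saddles are repelling on the same time scale.

## Preliminaries

Norms are Euclidean for vectors and spectral for matrices. A bar denotes an average over workers. The letters $c,C$ denote positive absolute constants, which we do not optimize. The proximal map $\operatorname{prox}_{\eta f}(z)$ is the solution $y$ of $y+\eta\nabla f(y)=z$.

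### Problem Definition and Assumptions

The $N$ workers seek the minimizer $w^*$ of $l=\frac1N\sum_i l_i$ on $\mathbb R^d$. Gradients and proximal maps are exact.

**Assumption 1 (Smoothness and strong convexity).** *Each $l_i$ is $C^2$ with $\mu I\preceq\nabla^2l_i\preceq LI$.*

**Assumption 2 (Hessian similarity).** *For all $i,j,w$, $\|\nabla^2l_i(w)-\nabla^2l_j(w)\|\le\delta$, where $0<\delta\le L-\mu$.*

An *instance* is a family $(l_i)$ satisfying both assumptions. The gradients $\nabla l_i(w^*)$ may be arbitrarily large. We write $\kappa=L/\mu$ and $\Delta=1+\delta/\mu$.

**Definition 1 (Lifetime).** *A rule of lifetime $M$ is a map $\Phi$ that generates*

$$w^{(r+1)}=\frac1N\sum_{i=1}^N\Phi\big(l_i;\,w^{(r)},\dots,w^{(r-M+1)}\big),\tag{1}$$

*with $w^{(r)}=w^{(0)}$ for $r<0$. It may depend on $N,d,\mu,L,\delta$. It is regular if, for each quadratic $f_A(w)=\frac12w^TAw$, the map $\Phi(f_A;\cdot)$ is differentiable at the origin and*

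$$\Phi(f_{QAQ^T};Qw_1,\dots,Qw_M)=Q\,\Phi(f_A;w_1,\dots,w_M)$$

*for all orthogonal $Q$.*

Any fixed schedule of local gradient steps, momentum steps, proximal steps and pulls toward cached models is a regular rule. We count lifetime in rounds, whereas Ye et al. count local steps within a round.

**Definition 2 (Time constant).** *Let $K>1$ and $\rho=\frac{K-1}{K+1}$. A rule has time constant $K$ if every instance has a constant $C_l$ such that*

$$\|w^{(r)}-w^*\|\le C_l\,\rho^r\|w^{(0)}-w^*\|$$

*for all $r\ge0$ and all $w^{(0)}$ in some neighborhood of $w^*$.*

Such a rule asymptotically needs about $K/2$ rounds to reduce the error by a factor $e$. It is also *exact*: started at $w^*$, it stays there.

## Distributed Optimization with a Tower of Global Knowledge

TowerGK has $m$ levels, with level 1 on top. Level $j$ has an order $n_j\in\{1,3\}$ and a weight $\omega_j\in(0,1]$. Put $b_j=1/\omega_j-1$. Put $b'_j=b_j$ for $j<m$, and $b'_m=b_m+1$. Given a top step size $\eta_1$, the other step sizes are

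$$\eta_{j+1}=\eta_j\big[1-(1-\omega_j)^{n_j}\big],\qquad j<m.\tag{2}$$

> **Algorithm 1: TowerGK** (worker $i$, round $r$)
>
> **Require:** the levels, $\eta_1$, momentum $\theta$, and the last $M$ global models.
>
> 1. For $j=m,\dots,1$, rebuild the anchors $y_j$ by Equation 3.
> 2. Set the target $Z=y_1^{(r)}+\theta\big(y_1^{(r)}-y_1^{(r-1)}\big)$.
> 3. Compute the proposal $v_i$ by Equation 4.
> 4. Average: $w^{(r+1)}=\frac1N\sum_iv_i$.
> 5. Discard all anchors and the oldest global model.

### $\mathcal G$-Global Knowledge Anchors

Let $(\mathsf Du)^{(r)}=u^{(r)}-u^{(r-1)}$ denote the difference between rounds. Starting from $y_{m+1}=w$, worker $i$ computes

$$\begin{aligned}z_j&=(1+b_j\mathsf D)^{n_j}y_{j+1}+\eta_j\big[(1+b_j\mathsf D)^{n_j}-(b'_j\mathsf D)^{n_j}\big]\nabla l_i(y_{j+1}),\\ y_j&=\operatorname{prox}_{\eta_jl_i}(z_j).\end{aligned}\tag{3}$$

We omit the index $i$ on anchors unless it is needed. Each level extrapolates the level below and removes the worker's own outdated gradient.

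The operator in square brackets fixes constant sequences. Hence adding a linear function to $l_i$ changes no anchor. Likewise, if all cached models equal $x$, then all anchors equal $x$.

### $\mathcal D$-Distributed Training Strategy

By Equation 2, for $j<m$ the input $z_j^{(r+1)}$ equals $\omega_j^{-n_j}z_{j+1}^{(r+1)}$ plus terms from earlier rounds. At level $m$ the newest gradient has coefficient zero. Therefore

$$z_1^{(r+1)}=\Gamma w^{(r+1)}+k_i^{(r)},\qquad \Gamma=\prod_j\omega_j^{-n_j},$$

where $k_i^{(r)}$ is known to worker $i$ in round $r$. The worker proposes the global model that would move its top input to its target:

$$v_i=(Z-k_i^{(r)})/\Gamma.\tag{4}$$

Averaging the proposals gives

$$\bar z_1^{(r+1)}=\bar y_1^{(r)}+\theta\big(\bar y_1^{(r)}-\bar y_1^{(r-1)}\big).\tag{5}$$

The top anchors thus run a proximal point method with momentum, although they are never transmitted. On a constant history $x$ the proposal is $x-\eta_1\nabla l_i(x)/\Gamma$, so the method is exact.

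With one level of order one, the proposal is

$$v_i=w^{(r)}-\omega_1\eta_1\nabla l_i(w^{(r)})+\omega_1(Z-w^{(r)}).$$

As in AdaGK-SGD, this is a gradient step plus a pull toward an anchor.

### $\mathcal M$-Lifetime and Its Setting

TowerGK is a regular rule of lifetime $2+\sum_jn_j$, or $1+\sum_jn_j$ if $\theta=0$.

Fix a target $K\ge\sqrt\Delta$ and a large absolute constant $\Lambda$. Set

$$a=\frac1{\Lambda K},\qquad\theta=1-a,\qquad\eta_1=\frac{a^2}\mu,\qquad\varepsilon_j=\eta_1\eta_j\mu^2\Delta^2.\tag{6}$$

Choose the levels $j=1,2,\dots$ as follows.

- **Cubic level.** If $K<\Delta$ and $\varepsilon_j>a^4$, take $n_j=3$. If $\eta_jL\le1/60$, take $\omega_j=1$ and stop with $m=j$. Otherwise take $\omega_j=\varepsilon_j^{1/6}$.
- **Linear level.** In all other cases take $n_j=1$ and $\omega_j=a$. Stop with $m=j$ if $\eta_jL\le1/(4a)$.

A linear level gains a factor $1/a$ in conditioning for one round of lifetime, but it introduces lag. Cubic levels gain less and suppress the lag where heterogeneity would make it destabilizing.

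## The Convergence of TowerGK and Its Optimality

All proofs are in the Appendix. For $K\ge\sqrt\Delta$, define

$$B=\max\big\{0,\log\min\{K^2,\kappa/K^2\}\big\},\qquad G=\log\frac{2K^2}\Delta,\qquad E(K)=\log\Big(1+\frac BG\Big).$$

### Convex Scenario

**Theorem 1 (Lower bound).** *If a regular rule of lifetime $M$ has time constant $K$, then*

$$K\ge\kappa^{1/M},\qquad K\ge\sqrt\Delta,\qquad M\ge E(K)/6.$$

*Quadratic instances with $N=4$ and $d\le2+\log_2\kappa$ suffice.*

**Theorem 2 (Upper bound).** *For every $K\ge\sqrt\Delta$, TowerGK with the setting above has time constant $CK$ and lifetime at most*

$$\max\Big\{3,\Big\lceil\frac{\log\kappa}{\log K}\Big\rceil\Big\}+\big(6+24E(K)\big)\,\mathbf 1[K<\Delta].$$

*On quadratic instances the convergence is global.*

**Corollary 1 (The lifetime law).** *Among regular rules, the following hold with absolute constants.*

1. *If $\delta/\mu\le\kappa^{1/M}$, the optimal time constant at lifetime $M$ is $\Theta(\kappa^{1/M})$.*
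2. *No lifetime gives a time constant below $\sqrt\Delta$. For a large enough absolute constant $C_1$, the least lifetime that gives time constant $C_1\sqrt\Delta$ is*
$$\Theta\Big(1+\frac{\log\kappa}{\log2\Delta}+\log\big(1+\log\min\{\Delta,\kappa/\Delta\}\big)\Big).\tag{7}$$
3. *If $\kappa\ge\Delta^2$, lifetime $M$ forces $2K^2\ge\Delta^{1+e^{-6M}/2}$. So no fixed lifetime attains the order $\sqrt\Delta$ as $\Delta\to\infty$.*

Equation 7 is the maximum useful lifetime of global knowledge. Keeping older models improves the time constant by at most a constant factor.

**Theorem 3 (Global convergence).** *Let $M\ge2$ and*

$$\alpha=\min\Big\{\frac12,\ \kappa^{-1/M},\ \frac{\mu^2}{M4^{M+1}\delta^2}\Big\}.$$

*Run TowerGK with $m=M-1$, $n_j=1$, $\omega_j=\alpha$, $\theta=0$ and $\eta_1=\alpha/\mu$. Its lifetime is $M$. For every instance, every $w^{(0)}$ and every $r\ge0$,*

$$\|w^{(r)}-w^*\|^2\le2\Big(1-\frac\alpha{4M}\Big)^r\|w^{(0)}-w^*\|^2.$$

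### Non-Convex Scenario

**Theorem 4 (Saddle points).** *Let the $l_i$ be $C^2$ and satisfy Assumption 2. Let $w^*$ be a stationary point of $l$ at which the least Hessian eigenvalue is $-\mu$. Use the parameters of Theorem 2 and the branch of each proximal map near $w^*$. Then the Jacobian of one round, at the constant history $w^*$, has a real eigenvalue larger than $1+1/(CK)$.*

### Communication Comparison

| Method | Exchanged | Lifetime | Order of time constant |
|---|---|---|---|
| Local SGD, FedProx (fixed steps) | models | 1 | not exact |
| Gradient descent | models | 1 | $\kappa$ |
| Heavy ball (Polyak 1964) | models | 2 | $\sqrt\kappa$ |
| Accelerated similarity methods | models and gradients | – | $\sqrt\Delta$ |
| **TowerGK** | models | $M\ge3$ | $\kappa^{1/M}+\Delta$ |
| **TowerGK** | models | Equation 7 | $\sqrt\Delta$ |

By Theorem 1, at lifetimes one and two no amount of local computation improves on gradient descent and heavy ball, however small $\delta$ is.

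**Remark 1 (Scope).** Theorem 1 does not cover private state that never expires, or discontinuous tests. AdaGK-SGD itself has both. It also excludes round counters. With a counter, one round of gradient descent reveals $\nabla l$, and the next round can run DANE. The following result shows that any such shortcut with a fixed period must amplify its inputs by a factor that grows with $\kappa$.

**Proposition 1.** *Suppose the workers cycle through $P$ exact regular rules of lifetime $M$, whose Jacobians in Definition 1 have norm at most $H_0$. Then every time constant is at least $c(M,P,H_0)\,\kappa^{1/M}$, where $c(M,P,H_0)>0$.*

## Conclusion

We determined, up to absolute constants, how long global knowledge must live for a regular model-averaging method to reach a given asymptotic rate, and we showed that TowerGK attains this lifetime. Two questions remain open. Our global bound for non-quadratic objectives has the factor $(\delta/\mu)^2$, and we do not know its optimal replacement. We also have not treated stochastic gradients.

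## References

Arjevani, Y.; Shalev-Shwartz, S.; and Shamir, O. 2016. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 17.

Arjevani, Y.; and Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. In *NeurIPS*.

Attouch, H.; Chbani, Z.; and Riahi, H. 2022. Fast convex optimization via a third-order in time evolution equation. *Optimization*, 71.

Charles, Z.; and Konečný, J. 2021. Convergence and accuracy trade-offs in federated learning and meta-learning. In *AISTATS*.

Güler, O. 1992. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2.

Jiang, X.; Rodomanov, A.; and Stich, S. U. 2024. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084.

Karimireddy, S. P.; et al. 2020. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*.

Khargonekar, P.; and Tannenbaum, A. 1985. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Transactions on Automatic Control*, 30.

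Kovalev, D.; et al. 2022. Optimal gradient sliding and its application to optimal distributed optimization under similarity. In *NeurIPS*.

Li, T.; et al. 2020. Federated optimization in heterogeneous networks. In *MLSys*.

McMahan, B.; et al. 2017. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*.

Patel, K. K.; et al. 2026. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

Pathak, R.; and Wainwright, M. J. 2020. FedSplit: An algorithmic framework for fast federated optimization. In *NeurIPS*.

Polyak, B. T. 1964. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4.

Ryu, E. K. 2020. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Mathematical Programming*, 182.

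Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*.

Tovmasyan, Z.; et al. 2026. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.

Ugrinovskii, V.; Petersen, I. R.; and Shames, I. 2023. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 155.

Yao, D.; et al. 2021. Local-global knowledge distillation in heterogeneous federated learning with non-IID data. arXiv:2107.00051.

Ye, H.; Xie, W.; Li, Y.; and Fang, L. 2025. AdaGK-SGD: Adaptive global knowledge guided distributed stochastic gradient descent. In *AAAI*.

Zhang, S.; Choromanska, A.; and LeCun, Y. 2015. Deep learning with elastic averaging SGD. In *NeurIPS*.

## Appendix

### A. Proof of Theorem 1

Fix $N=4$, and write $u(f,x)=x-\Phi(f;x,\dots,x)$.

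**Lemma 1 (Rigidity).** *For an exact rule, $u(f,x)=U_x(\nabla f(x))$, where the map $U_x$ is additive and does not depend on $f$.*

*Proof.* Exactness says that $\sum_iu(l_i,x)=0$ for every instance minimized at $x$. Let $f^g$ denote $f$ plus the linear function that makes its gradient at $x$ equal to $g$.

Suppose that $f$ and $\tilde f$ have the same gradient $g$ at $x$, and Hessians everywhere within $\delta$. Then $(f,f^{-g},f^0,f^0)$ and $(\tilde f,f^{-g},f^0,f^0)$ are both instances minimized at $x$. Hence $u(f,x)=u(\tilde f,x)$. Since $\delta>0$, any two functions satisfying Assumption 1 with the same gradient at $x$ are linked by finitely many such steps along their convex combinations. This defines $U_x$.

The instance $(f^g,f^{g'},f^{-g-g'},f^0)$ gives

$$U_x(g)+U_x(g')+U_x(-g-g')+U_x(0)=0.$$

It follows in turn that $U_x(0)=0$, that $U_x$ is odd, and that $U_x$ is additive. The same proof works within the class of quadratics. ∎

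Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_1=\mu$ and every $\lambda_j\in[\mu,L]$ is a rational multiple of $\mu$. Let $P_k$ be the Jacobian of $\Phi(f_A;\cdot)$ at the origin with respect to its $k$-th argument. It commutes with all coordinate sign changes, so it is diagonal. Define

$$p_j(q)=1-\sum_{k=1}^M(P_k)_{jj}\,q^k.$$

**Lemma 2.** *(i) For an exact regular rule there is a scalar $\eta$ with $p_j(1)=\eta\lambda_j$ for all $j$.*

*(ii) Suppose the rule has time constant $K$. If $t\in[0,1]$ and $2(\lambda_j-\mu)\sqrt{t(1-t)}\le\delta$, then $(1-t)p_1+tp_j$ has no zero in $|q|<1/\rho$.*

*Proof.* (i) Additive maps are linear over the rationals. So for $x$ on the $j$-th axis, Lemma 1 gives $u(f_A,x)=(\lambda_j/\mu)\,u(f_{\mu I},x)$. By equivariance, the Jacobian of $u(f_{\mu I},\cdot)$ at $0$ is a scalar matrix $\eta\mu I$. Differentiating proves (i).

(ii) Write $t=\sin^2\varphi$. Rotate $A$ in the $(1,j)$ plane by $\varphi$ for two workers, and by $-\varphi$ for the other two. The Hessians differ by $(\lambda_j-\mu)|\sin2\varphi|\le\delta$, so this is an instance, with $w^*=0$. The averaged Jacobians are diagonal, and the first coordinate has polynomial $p=(1-t)p_1+tp_j$.

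Let $x_r=\partial w_1^{(r)}/\partial w_1^{(0)}$ at $0$. Then $x_r=1$ for $r\le0$, and $|x_r|\le C_l\rho^r$. So $X(q)=\sum_{r\ge1}(x_r-x_{r-1})q^r$ converges for $|q|<1/\rho$. Differencing the linearized recursion gives

$$p(q)X(q)=-p(1)\,q.$$

If $p(1)=0$, then $x_r\equiv1$, a contradiction. Hence $p(q)\ne0$ for $0<|q|<1/\rho$, and $p(0)=1$. ∎

**The first bound.** The values $t=0$ and $t=1$ are always allowed. Hence $p_j(q)=\prod_{k=1}^M(1-\zeta_{jk}q)$ with $|\zeta_{jk}|\le\rho$, and

$$(1-\rho)^M\le p_j(1)\le(1+\rho)^M.$$

Thus $\lambda_j/\mu=p_j(1)/p_1(1)\le K^M$. Let $\lambda_j\uparrow L$.

**The second bound.** Put $T=p_j/p_1$. Parametrize $q\in[0,1]$ by $q(y)=\rho^{-1}\tanh(y/2)$, with $0\le y\le\log K$. Suppose $S$ is analytic on $|q|<1/\rho$, real on the real axis, and omits $(-\infty,0]$. Then $\operatorname{Re}\sqrt S$ is a positive harmonic function, so Harnack's inequality gives

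$$\Big|\frac d{dy}\log S(q(y))\Big|\le2.\tag{8}$$

If $\lambda_j\le\mu+\delta$, every $t\in[0,1]$ is allowed in Lemma 2, so $T$ omits $(-\infty,0]$. Since $T$ equals $1$ at $q=0$ and $\lambda_j/\mu$ at $q=1$, we get $\lambda_j/\mu\le K^2$. Let $\lambda_j\uparrow\mu+\delta$.

**The third bound.** We show $B\le38e^{2M}G$, which implies $E(K)\le\log39+2M\le6M$. If $\delta<\mu$, then $B\le G$. So we may assume $\delta\ge\mu$ and $B>38G$. Note that $G\ge\log2$ by the second bound.

Let the ratios $\lambda_j/\mu$ be all the powers of two in $[1,\kappa]$. Define

$$\phi_j(y)=\log p_j(q(y))+M\log\frac{1+e^y}2.$$

For $|\zeta|\le\rho$,

$$\big|(1-\zeta q(y))(1+e^y)\big|^2=\Big|1+\frac\zeta\rho\Big|^2+2\Big(1-\frac{|\zeta|^2}{\rho^2}\Big)e^y+\Big|1-\frac\zeta\rho\Big|^2e^{2y}.$$

The coefficients are nonnegative, so the logarithm of this expression is convex in $y$ with slope in $[0,2]$. Hence each $\phi_j$ is convex, with $\phi_j(0)=0$ and $0\le\phi_j'\le M$.

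Fix $y\in[19G,B/2]$. Then $4G+10\le y\le\log K$ and $2K^2e^y\le\kappa$. Choose $j$ such that $\ell=\lambda_j/\mu$ lies in $[K^2e^y,2K^2e^y]$.

Since $\delta\ge\mu\Delta/2$, Lemma 2 allows every $t\le t_0:=(\Delta/(4\ell))^2$. So $1+t_0T$ omits $(-\infty,0]$. Apply Equation 8 between $y$ and $\log K$. Writing $T$ for $T(q(y))$, we obtain

$$1+t_0T\ \ge\ \frac{t_0\ell e^{2y}}{K^2}\ \ge\ \frac{e^{y-2G}}8\ \ge\ 2e^{y/2}.$$

It follows that $t_0T\ge e^{y/2}$, and that $T\ge\ell e^{2y}/(2K^2)\ge e^{3y}/2$. Equation 8 at $y$ also gives

$$(\log T)'\le2\Big(1+\frac1{t_0T}\Big)\le2+2e^{-y/2}.$$

Now $\log T=\phi_j-\phi_1$, and convexity gives $y\phi_j'-\phi_j\ge0$. Therefore

$$y\phi_1'-\phi_1\ \ge\ \log T-y(\log T)'\ \ge\ y-\log2-2ye^{-y/2}\ \ge\ y/2.$$

The left side does not depend on $j$. So $(\phi_1/y)'\ge1/(2y)$ on all of $[19G,B/2]$. Since $0\le\phi_1/y\le M$, integration yields $M\ge\frac12\log\frac B{38G}$. ∎

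**Proof of Proposition 1.** Here $O(\cdot)$ may depend on $M,P,H_0$. Give all workers $f_A$ with $\lambda_2\ge L/2$. By Lemma 2(i), in every phase $|p_1(1)|\le2|p_2(1)|/\kappa=O(1/\kappa)$.

Let $J$ be the $M\times M$ matrix that advances the linearized history of the first coordinate by one period. Then $\|J\|=O(1)$ and $\|(I-J)\mathbf 1\|=O(1/\kappa)$. Restrict $J$ to the span of the vectors $J^k\mathbf 1$, $k\ge0$. On this span $|\det(I-J)|=O(1/\kappa)$, and all eigenvalues have modulus at most $\rho^P$. So $(1-\rho)^M=O(1/\kappa)$, and $K\ge1/(1-\rho)$ completes the proof. ∎

### B. Proof of Theorem 2

The constants $c,C$ in Steps 1–5 do not depend on $\Lambda$, which is chosen last. Put $\nu=3\Lambda^{-2/3}$. The parameter setting gives

$$\varepsilon_1=a^4\Delta^2\le\Lambda^{-4},\qquad\omega_j\ge a,\qquad\eta_{j+1}/\eta_j\le3\omega_j\le\nu\quad(j<m).$$

**Step 1: The lifetime.** Cubic levels come first. At a cubic level $j<m$ we have $\varepsilon_{j+1}\le3\varepsilon_j^{7/6}\le\varepsilon_j^{8/7}$ for large $\Lambda$. At such a level we also have

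$$\varepsilon_1/\varepsilon_j\le\min\{\Delta^2,60a^2\kappa\}\le e^{2B}.$$

Since $\log(1/\varepsilon_1)\ge2G$, it follows that $(8/7)^{j-1}\le1+B/G$. So there are at most $2+8E(K)$ cubic levels, and none if $K\ge\Delta$.

If the $k$-th linear level is not the last, then $1/(4a)<a^{k+1}\kappa$, so $K^{k+2}<\kappa$. Hence two plus the number of linear levels is at most $\max\{3,\lceil\log\kappa/\log K\rceil\}$. This proves the lifetime bound.

**Step 2: Linearization.** At the constant history $w^*$, all anchors equal $w^*$. Let $A_i=\nabla^2l_i(w^*)$, and let $A$ be their average. Represent a delay of one round by $q$, and put $\xi=1-q$. Define

$$h_j=\frac{b'_j\xi}{1+b_j\xi},\qquad F_j=1-h_j^{n_j},\qquad H=a\xi+\theta\xi^2,$$

$$\psi(\lambda)=(H+\eta_1\lambda)\prod_{j=1}^m\frac{1+\eta_j\lambda F_j}{1+\eta_j\lambda}.$$

By Equations 3 and 5, the linearized recursion is $p(q)(w-w^*)=0$, where

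$$p(q)=\frac1\Gamma\prod_j(1+b_j\xi)^{n_j}\cdot\bar\psi,\qquad\bar\psi=\frac1N\sum_i\psi(A_i).\tag{9}$$

This is a matrix polynomial with $p(0)=I$. We show that it is invertible for $|q|\le1+a/8$.

Fix such a $q$. Put $s=|\xi|\le3$ and $V=a^2+as+s^3$. Expanding $|1-\xi|^2$ gives

$$\operatorname{Re}\xi\ge s^2/2-a/7.$$

In particular $\operatorname{Re}(b_j\xi)\ge-1/7$. So the scalar factor in Equation 9 is nonzero, and $|h_j|\le2s/\omega_j$.

**Step 3: A lower bound on $\psi$.** We first claim that

$$|H+x|\ge c(1+x)V\qquad\text{for all }x\ge a^2.\tag{10}$$

Since $|H|\le12$, this is clear for $x\ge24$. For smaller $x$ it suffices to show $|H+x|\ge cV$. There are three cases.

- If $s\le a/4$, then $|H|\le a^2/3$, so $|H+x|\ge2a^2/3$.
- If $s>a/4$ and $|\operatorname{Im}\xi|\ge s/2$, then $|\operatorname{Im}H|=|\operatorname{Im}\xi|\,(a+2\theta\operatorname{Re}\xi)\ge\frac s2\big(\frac a2+\theta s^2\big)$.
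- If $s>a/4$ and $|\operatorname{Im}\xi|<s/2$, then $|\operatorname{Re}\xi|>\frac{\sqrt3}2s>a/7$. So $\operatorname{Re}\xi>0$, and $\operatorname{Re}H\ge(as+\theta s^2)/2$.

Each case gives the claim.

Next let $j<m$ and $\chi=b_j\xi$. Then $|h_j|=|\chi/(1+\chi)|\le1$, so $\operatorname{Re}F_j\ge0$. Moreover $F_j$ equals

$$\frac1{1+\chi}\qquad\text{or}\qquad\frac{1+3\chi+3\chi^2}{(1+\chi)^3}.$$

The zeros of the last numerator have real part $-1/2$, while $\operatorname{Re}\chi\ge-1/7$. So $|F_j|\ge c/|1+\chi|\ge c\,\omega_j/3$. After adjusting $c$,

$$|1+\eta_j\lambda F_j|\ge\max\{1,c\,\eta_{j+1}\lambda\}.$$

At the last level we claim $|1+\eta_m\lambda F_m|\ge1/2$ for $\lambda\in[\mu,L]$. If the level is cubic, this follows from $|F_m|=|1-\xi^3|\le28$ and $\eta_mL\le1/60$. If it is linear, put $x=\eta_m\lambda\le b_m/2$ and $\chi=b_m\xi$. Then

$$1+xF_m=\frac{1+x+(1-x/b_m)\chi}{1+\chi}.$$

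The real and imaginary parts of the numerator are at least half those of the denominator in absolute value, which proves the claim. In all cases $|F_j|\le28$.

Combining these bounds, for $\lambda\in[\mu,L]$ we get

$$|\psi(\lambda)|\ge cV\prod_{k=2}^m\frac{\max\{1,c\,\eta_k\lambda\}}{1+\eta_k\lambda}.$$

Every factor is at least an absolute constant $c_1>0$. The factors with $\eta_k\lambda<1$ have product at least $e^{-2}$, because the $\eta_k$ decrease geometrically. Fix $j$, and let $J$ count the indices $k>j$ with $\eta_k\lambda\ge1$. Then $1+\eta_j\lambda\ge\nu^{-J}\ge c_1^{-J}$ for large $\Lambda$. Hence

$$(1+\eta_j\lambda)^2|\psi(\lambda)|\ge C^{-j}V.\tag{11}$$

**Step 4: The effect of heterogeneity.** By partial fractions, $\psi(\lambda)$ is an affine function of $\lambda$ plus $\sum_j\beta_j/(1+\eta_j\lambda)$, where

$$\beta_j=\Big(H-\frac{\eta_1}{\eta_j}\Big)h_j^{n_j}\prod_{k\ne j}\frac{1-F_k\eta_k/\eta_j}{1-\eta_k/\eta_j}.$$

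Each factor with $k<j$ has modulus at most $C$. The product over $k>j$ has modulus at most $C$, by geometric decay. So

$$|\beta_j|\,\eta_j^2\delta^2\le C^j\varepsilon_j|h_j|^{n_j}.$$

At a cubic level, $|h_j|^3\le8V/\omega_j^3$ and $\varepsilon_j/\omega_j^3\le\varepsilon_j^{1/2}$. At a linear level, $|h_j|\le2V/a^2$. There $\varepsilon_j/a^2\le\varepsilon_j^{1/2}$ if $K<\Delta$, while $\varepsilon_j/a^2\le\Lambda^{-2}a^{j-1}$ if $K\ge\Delta$. Since $\varepsilon_j\le\Lambda^{-4}\nu^{j-1}$, in every case

$$|\beta_j|\,\eta_j^2\delta^2\le8V\Lambda^{-2}C^j\nu^{(j-1)/2}.\tag{12}$$

Put $X_i=A_i-A$ and $R_j=(I+\eta_jA)^{-1}$. Apply the resolvent identity twice. The first-order terms vanish because $\sum_iX_i=0$, leaving

$$\bar\psi-\psi(A)=\sum_j\beta_j\eta_j^2R_jS_jR_j,\qquad S_j=\frac1N\sum_iX_i(I+\eta_jA_i)^{-1}X_i.\tag{13}$$

Here $\|S_j\|\le\delta^2$. The $A_i$ need not commute.

**Step 5: Stability.** Let $W$ be the function $\lambda\mapsto|\psi(\lambda)|^{-1/2}$ applied to $A$. Then $W\psi(A)W$ is unitary, and Equation 11 gives $\|WR_j\|^2\le C^j/V$. By Equations 12 and 13,

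$$\|W(\bar\psi-\psi(A))W\|\le8\Lambda^{-2}\sum_{j\ge1}C^{2j}\nu^{(j-1)/2}<1$$

for a large absolute constant $\Lambda$. So $p(q)$ is invertible.

The nonzero eigenvalues of the Jacobian of one round are the reciprocals of the zeros of $\det p$. Its spectral radius is therefore below $\rho=(1+a/8)^{-1}$. The round map is $C^1$, so in a suitable norm it is a $\rho$-contraction near the fixed point. On quadratic instances it is affine, and hence a global contraction. The time constant is $(1+\rho)/(1-\rho)=1+16\Lambda K$. ∎

### C. Proof of Corollary 1

For part 1 with $M\ge3$, apply Theorem 2 with $K=2\kappa^{1/M}\ge\Delta$. For $M=1$ and $M=2$, use gradient descent and heavy ball. The lower bound is Theorem 1.

For part 2, apply Theorem 2 with $K=2\sqrt\Delta$, and Theorem 1 with $K=C_1\sqrt\Delta$. In both cases $G$ is a constant, $\log K=\Theta(\log2\Delta)$, and $B=\log\min\{\Delta,\kappa/\Delta\}+O(1)$. Additive constants are absorbed because $M\ge1$.

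Part 3 is immediate if $K^2\ge\Delta^{3/2}$. Otherwise $B\ge\frac12\log\Delta$, and Theorem 1 gives $G\ge e^{-6M}B$. ∎

### D. Proof of Theorem 3

Translate so that $w^*=0$. Subtracting $\langle\nabla l_i(0),\cdot\rangle$ from each $l_i$ changes no anchor and no global model, because these linear terms average to zero. So we may assume $\nabla l_i(0)=0$ for all $i$. Then

$$\|y_{j,i}\|\le\frac{\|z_{j,i}\|}{1+\eta_j\mu},\qquad\|\nabla l_i(x)-\nabla l_{i'}(x)\|\le\delta\|x\|.$$

Equations 3 and 5 give, for $r\ge1$ and $j<m$,

$$\begin{aligned}\bar z_1^{(r)}&=\bar y_1^{(r-1)},\\ z_{j+1,i}^{(r)}&=(1-\alpha)y_{j+1,i}^{(r-1)}+\alpha z_{j,i}^{(r)},\\ w^{(r)}&=(1-\alpha)w^{(r-1)}-\alpha\eta_m\nabla l_i(w^{(r-1)})+\alpha z_{m,i}^{(r)}.\end{aligned}\tag{14}$$

The last two identities also hold for $r\le0$.

Put $\rho=1-\alpha/(4M)$, and measure lengths in units of $\|w^{(0)}\|$. Recall that $y_M=w$. We prove by induction on $r$ that, for all $j\le M$ and all $i$,

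$$\|\bar y_j^{(r)}\|^2\le(1+j/M)\rho^r,\qquad\|y_{j,i}^{(r)}\|^2\le4\rho^r.\tag{15}$$

This holds for $r\le0$, when all anchors equal $w^{(0)}$. Let $r\ge1$.

**Disagreement.** Let $D_j^{(r)}=\max_{i,i'}\|z_{j,i}^{(r)}-z_{j,i'}^{(r)}\|/\eta_j$. Nonexpansiveness of proximal maps gives

$$\|y_{j,i}-y_{j,i'}\|\le\eta_j\big(D_j+\delta\|y_{j,i'}\|\big).$$

Since $\eta_{j+1}=\alpha\eta_j$, Equation 14 yields

$$D_m^{(r)}\le\delta\|w^{(r-1)}\|,\qquad D_j^{(r)}\le D_{j+1}^{(r)}+D_{j+1}^{(r-1)}+\delta\max_i\|y_{j+1,i}^{(r-1)}\|.$$

Unrolling produces fewer than $2^m$ terms, all from rounds $r-m,\dots,r-1$. So $D_j^{(r)}\le2^M\delta\rho^{(r-m)/2}$. Using $\rho^{-M}\le2$, $\eta_j\le\alpha/\mu$ and the choice of $\alpha$, we get

$$\big(\eta_jD_j^{(r)}\big)^2\le\frac\alpha{2M}\,\rho^{r-1}.\tag{16}$$

**Averages.** We have $\|\bar z_1^{(r)}\|^2\le(1+1/M)\rho^{r-1}$. Convexity of the squared norm and induction on $j$ give

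$$\|\bar z_j^{(r)}\|^2\le\Big(1+\frac jM-\frac\alpha M\Big)\rho^{r-1},\qquad2\le j\le m.$$

The same bound holds for $w^{(r)}$ with $j=M$. Indeed $\alpha\eta_m=\alpha^M/\mu\le1/L$, so the gradient step of size $\alpha\eta_m/(1-\alpha)\le2/L$ is nonexpansive.

For $j\le m$, the variance decomposition gives

$$\|\bar y_j^{(r)}\|^2\le\frac{\|\bar z_j^{(r)}\|^2+(\eta_jD_j^{(r)})^2}{(1+\eta_j\mu)^2}.$$

At $j=1$ we use $(1+\alpha)^{-2}\le1-\alpha$. With Equation 16, every level $j\le M$ then satisfies

$$\|\bar y_j^{(r)}\|^2\le\Big(1+\frac jM-\frac\alpha{2M}\Big)\rho^{r-1}\le\Big(1+\frac jM\Big)\rho^r.$$

Finally, for $j\le m$,

$$\|y_{j,i}^{(r)}\|\le\|\bar z_j^{(r)}\|+\eta_jD_j^{(r)}\le\big(\sqrt2+8^{-1/2}\big)\rho^{(r-1)/2}\le2\rho^{r/2}.$$

This proves Equation 15, and its case $j=M$ is the theorem. ∎

### E. Proof of Theorem 4

Here $A_i\succeq-\mu\Delta I$ and $\eta_1\mu\Delta\le\Lambda^{-2}$. So the proximal maps are locally well defined and $C^1$, and all resolvents have norm at most 2. Equations 9, 12 and 13 remain valid.

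Take $q=1-a/4$. Then $H\le a^2/3$, $V\le2a^2$ and $F_j\in[0,1]$. Each factor $(1-\eta_j\mu F_j)/(1-\eta_j\mu)$ is at least 1, so $\psi(-\mu)\le-2a^2/3$. By Equations 12 and 13,

$$\|\bar\psi-\psi(A)\|\le8\sum_j|\beta_j|\eta_j^2\delta^2<a^2/2$$

for large $\Lambda$. Hence the real symmetric matrix $p(1-a/4)$ has a negative eigenvalue. Since $p(0)=I$, the matrix $p(q)$ is singular for some $q\in(0,1-a/4)$. Then $1/q>1+1/(4\Lambda K)$ is an eigenvalue of the Jacobian. ∎
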